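\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lem]{Definition}
\newtheorem{example}[lem]{Example}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Ricci bounds and Fr\'echet means]{Stability of geodesics under a lower Ricci bound and limit theorems for Fr\'echet means}
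\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Fr\'echet means of distributions with finite second moment on $\RCD(K,N)$ spaces with $N<\infty$, which include all complete Riemannian manifolds with Ricci curvature bounded below. If the geodesics from the mean to the data can be prolonged by a fixed factor without moving the mean, we prove a variance inequality and, for $K\geq 0$, a finite sample bound of order $1/n$. The constants depend on the space only through $K$ and $N$. Without this hypothesis, we prove a hinge estimate of Toponogov type at the mean, valid at each scale off a set of small probability. We deduce a non-degenerate Gaussian Central Limit Theorem for almost every reweighting of any distribution that is not singular with respect to the reference measure, even on spaces in which no open set is a manifold.
\end{abstract}
\maketitle

\section{Introduction}

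The Central Limit Theorem (CLT) for Fr\'echet means on manifolds is due to Bhattacharya and Patrangenaru \cite{BP}, and Bhattacharya and Lin \cite{BL} gave an Omnibus version for metric spaces. Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann \cite{EGHT} asked what its hypotheses mean geometrically. In their numbering, the conditions on the distribution $\mu$ that concern us are these:
\begin{itemize}
\item[(A1)] There is exactly one Fr\'echet mean $q$.
\item[(A2)] Almost all squared distance functions are $C^2$ in a common chart around $q$.
\item[(A6)] The Hessian of the Fr\'echet function at $q$ is invertible.
\item[(C)] Some neighborhood of the cut locus of $q$ is $\mu$-null.
\end{itemize}
They showed that the cut locus of a closed manifold is stable when the base point moves, so that (C) implies (A2). They left open which geometric assumptions lie behind (A6) and the accompanying moment conditions. They also list $\RCD$ spaces, the metric measure spaces with a lower Ricci bound, among the basic settings for Fr\'echet means. However, their stability theorem gives no bounds in terms of curvature, and it does not reach such spaces. There, angles between geodesics need not exist \cite{CN2}, and there may be no chart around any point \cite{HNW}.

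In this article we replace the stability of the cut locus by a quantitative stability property of geodesics, which requires only a lower Ricci bound and an upper dimension bound. Throughout, $(Q,\dd,\vol)$ is an $\RCD(K,N)$ space with $N<\infty$ and essential dimension $m\geq1$, and $\vol$ has full support. Geodesics are minimizing. All distributions have finite second moment, $F(x)=\int\dd(x,y)^2\,d\mu(y)$ is the Fr\'echet function of $\mu$, and $q_n$ is any measurable choice of Fr\'echet mean of $n$ independent observations from $\mu$.

Following Ahidar-Coutrix, Le Gouic and Paris \cite{ALP}, for $0<\lambda<1$ we call $\mu$ \emph{$\lambda$-extendable at $q$} if there is a random constant speed geodesic $\gamma\colon[0,1]\to Q$ with $\gamma(0)=q$ such that $\gamma(\lambda)$ has law $\mu$ and $q$ is a Fr\'echet mean of the law of $\gamma(1)$. On a closed manifold, this holds for some $\lambda$ exactly when (A1), (C) and (A6) hold (Proposition~\ref{P:closed}). It is thus a metric form of the hypotheses of \cite{EGHT}.

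\begin{theorem}[Variance inequality under a Ricci bound]\label{T:A}
Let $\mu$ be $\lambda$-extendable at $q$ and put $\sigma^2=F(q)$. Then
\[
F(x)\geq F(q)+c\,\dd(x,q)^2\qquad\text{for all }x\in Q,
\]
where $c>0$ depends only on $N$, $\lambda$ and a lower bound for $K\sigma^2$. If $K\geq0$, then also
\[
\EE\,\dd(q_n,q)^2\leq C(N,\lambda)\,\frac{\sigma^2}{n}\qquad\text{for all }n\geq1.
\]
\end{theorem}

No bound on sectional curvature, injectivity radius or volume enters, and to our knowledge the result is new for smooth manifolds. For non-negative \emph{sectional} curvature, the variance inequality is due to \cite{ALP}, and Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} obtained dimension-free rates under a related hypothesis. Both proofs rest on triangle comparison. Theorem~\ref{T:A} has content already for two data points: if $K\geq0$ and $\gamma\colon[-2L,2L]\to Q$ is a unit speed geodesic, then
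\[
\dd(x,\gamma(-L))^2+\dd(x,\gamma(L))^2\geq 2L^2+c(N)\,\dd(x,\gamma(0))^2\qquad\text{for all }x\in Q.
\]
This is a lower counterpart, with the Euclidean exponent, of the excess estimate of Abresch and Gromoll \cite{AG}.

The second theorem needs no extendability. It provides a substitute for normal coordinates at a Fr\'echet mean. Its main assertion is part (2), which plays the role of Toponogov's hinge comparison.

\begin{theorem}[Hinge estimate at a Fr\'echet mean]\label{T:B}
Let $q$ be a Fr\'echet mean of $\mu$. There are a bounded Lipschitz map $\varphi\colon Q\to\RR^m$ with $\varphi(q)=0$ and a Borel map $\log\colon Q\to\RR^m$ with $|\log y|=\dd(q,y)$ and $\int\log\,d\mu=0$, such that the following hold with $\ee(y)=\log y/|\log y|$.
\begin{enumerate}
\item For $\mu$-a.e.\ $y\neq q$ there is exactly one unit speed geodesic $\gamma_y$ from $q$ to $y$. It satisfies $\varphi(\gamma_y(s))=s\,\ee(y)+o(s)$, and
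\[
\dd(x,y)^2=\dd(q,y)^2-2\langle\varphi(x),\log y\rangle+o(\dd(q,x))\qquad\text{as }x\to q.
\]
\item Given $\rho,\eps\in(0,1)$, there is $s_0\in(0,\rho)$, depending only on $K,N,\rho,\eps$ and an upper bound for $F(q)$, with the following property. For each $r\in(0,1]$ there is a set $Z_r$ with $\mu(Z_r)\leq\eps$ such that, for all $y,y'\notin Z_r\cup B(q,\rho)$,
\[
|\ee(y)-\ee(y')|\leq r\quad\Longrightarrow\quad \dd(\gamma_y(s),\gamma_{y'}(s))\leq r\ \text{ for all }s\in[0,s_0].
\]
\item The image under $\log$ of the $\vol$-absolutely continuous part of $\mu$ is absolutely continuous on $\RR^m$. If this part is non-zero, then $\RR^m$ is the only tangent cone at $q$, and $|\varphi(x)-\varphi(x')|=\dd(x,x')+o(r)$ uniformly for $x,x'\in B(q,r)$.
\end{enumerate}
\end{theorem}

On manifolds, the uniqueness in (1) goes back to Le and Barden \cite{LB} and Lytchak and Huckemann \cite{LH}. On Alexandrov spaces, the linear structure at a mean was found by Yokota \cite{Yo}. Honda \cite{Ho} constructed angles in Ricci limit spaces between geodesics that extend beyond their common vertex.

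Part (3) leads to a CLT in which none of (A1), (A2), (A6), (C) is assumed.

\begin{theorem}[CLT for almost every reweighting]\label{T:C}
Let $\mu_0$ be a distribution on $Q$ that is not singular with respect to $\vol$. Let $f_1,f_2,\dots$ be Borel functions with $\sum_j\sup|f_j|<1$ whose span is dense in $L^2(\mu_0)$. For $\theta\in[-1,1]^{\mathbb N}$ let $\mu_\theta$ be the distribution proportional to $(1+\sum_j\theta_jf_j)\mu_0$. Then, for almost every $\theta$ with respect to the product of uniform distributions, $\mu_\theta$ has a unique Fr\'echet mean $q$, and there is a positive definite $m\times m$ matrix $\Gamma$ such that, with $\varphi$ as in Theorem~\ref{T:B},
\[
\sqrt n\,\varphi(q_n)\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,\Gamma)
\qquad\text{and}\qquad
\sqrt n\,\dd(q_n,q)\stackrel{\mathcal L}{\longrightarrow}|\mathcal N(0,\Gamma)|.
\]
\end{theorem}

The closest CLTs known to us require a smooth manifold \cite{HLW}, a Euclidean chart at the mean \cite{BL,Na}, or a smooth stratification with an upper curvature bound \cite{MMT}.

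The proofs use two earlier ideas. From \cite{LH} we take the principle that upper Laplacian bounds become two-sided at a minimum of $F$. From Colding and Naber \cite{CN1} and Deng \cite{De} we take the heat flow approximation of a distance function, together with the use of its Hessian, integrated along a geodesic, to control distances. These authors flow a small ball along the gradient of the distance function, and a main difficulty is to keep the ball near the geodesic. We instead move the heat kernel along the geodesic. It stays nearby by construction, and its velocity turns out to be close to that gradient.

Section~\ref{S:means} contains background and the basic estimate at a Fr\'echet mean. In Section~\ref{S:stab} we prove two stability results for geodesics. Theorems~\ref{T:A}, \ref{T:B} and \ref{T:C} are proved in Sections~\ref{S:var}, \ref{S:log} and \ref{S:clt}, and we end with examples.

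\section{Fr\'echet means on RCD spaces}\label{S:means}

\subsection{Basic definitions}
A \emph{Fr\'echet mean} of $\mu$ is a minimum point of $F$. We write $\mu_n$ for the empirical distribution of independent $Y_1,\dots,Y_n\sim\mu$, and $F_n$ for its Fr\'echet function. Since $Q$ is proper, means exist, and $q_n\to q$ almost surely if $q$ is the only mean of $\mu$ \cite{BP}.

After rescaling and increasing $N$, we assume that $K=-1$ and $N\geq2$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $N$. We put $\dd_y=\dd(y,\cdot)$ and write $\lip f$ for the pointwise slope of $f$. The heat semigroup is $P_t$ and its kernel is $p_t$. Finally, $\cA$ is the space of Lipschitz functions that are constant outside a bounded set.

\subsection{Background}
We use the following known facts. For the calculus on $\RCD$ spaces see \cite{Gi2} or \cite[Section 2]{De}.

\smallskip
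(R1) The space $Q$ is geodesic, and $\vol B(x,R)\leq Ce^{CR}(R/r)^N\vol B(x,r)$ for $r\leq R$, without the exponential if $K\geq0$ \cite{St}. Given $p$, $\vol$-a.e.\ $y$ is joined to $p$ by a unique geodesic. Let $\Phi_\lambda(y)$ be its point at distance $\lambda\dd(p,y)$ from $p$. Then $\Phi_\lambda$ pushes $\vol|_{B(p,R)}$ forward to a measure at most $C_R\lambda^{-N}\vol$ \cite{St,GRS}. Geodesics do not branch \cite{De}.

\smallskip
(R2) For a.e.\ $x$ one has $\vol B(x,r)=O(r^m)$ as $r\to0$ \cite{BS,AHT}. Every tangent cone is an $\RCD(0,N)$ space of essential dimension at most $m$ \cite{Ki}. On an $\RCD(0,N)$ space, harmonic functions whose gradients have constant length have gradients with constant inner products. If $k$ of these gradients are orthonormal, the functions are the Euclidean coordinates of a splitting $\RR^k\times Z$ \cite{Gi3,ABS}. For a tangent cone this forces $k\leq m$, and $Z$ is a point if $k=m$.

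\smallskip
(R3) One has $|\nabla\dd_y|=1$ a.e., and $\Delta\dd_y\leq C(1+1/\dd_y)$ weakly on $Q\setminus\{y\}$ \cite{Gi1}.

\smallskip
(R4) The heat kernel is continuous and has mass one. For $t\leq1$,
\[
\frac{c\,e^{-\dd(x,z)^2/3t}}{\vol B(x,\sqrt t)}\leq p_t(x,z)\leq\frac{C\,e^{-\dd(x,z)^2/5t}}{\vol B(x,\sqrt t)},
\]
and the upper bound also holds for $\sqrt t\,|\nabla p_t(x,\cdot)|(z)$ \cite{JLZ}. In particular $P_t\dd_x^2(x)\leq Ct$, and
\begin{equation}\label{E:harnack}
p_\tau(x,\cdot)\leq C_R\,(t/\tau)^{N/2}\,p_t(x',\cdot)\qquad\text{if }\tau\leq t/2\text{ and }\dd(x,x')\leq R\sqrt t.
\end{equation}

(R5) For Lipschitz $f$, the Bakry--\'Emery estimate \cite{Sa} holds at every point:
\begin{equation}\label{E:BE}
\lip P_tf\leq e^tP_t|\nabla f|\leq e^t\,(P_t|\nabla f|^2)^{1/2}.
\end{equation}
For $f\in\cA$, the Bochner inequality with Hessian term \cite{Gi2}, integrated along the heat flow, gives
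\begin{equation}\label{E:bochner}
\cD_tf:=e^{4t}P_{2t}|\nabla f|^2-|\nabla P_{2t}f|^2\geq2\int_0^{2t}P_{2t-\tau}|\Hess P_\tau f|^2\,d\tau\qquad\text{a.e.}
\end{equation}

(R6) Let $h=P_\tau f$ with $f\in\cA$ and $\tau>0$, and put
$H(x,x')=\langle\nabla\dd_{x'},\nabla h\rangle(x)+\langle\nabla\dd_x,\nabla h\rangle(x')$.
The second order interpolation formula and the segment inequality (\cite[Section 3]{De}, based on \cite{GT}) give, for $B=B(z,R)$,
\[
\int_B\int_B|H|\,d\vol\,d\vol\leq Ce^{CR}R\,\vol(B)\int_{B(z,2R)}|\Hess h|\,d\vol.
\]

\subsection{The heat flow at a Fr\'echet mean}
For $0<\alpha<\alpha'$, a \emph{truncation of $\dd_y$ to $[\alpha,\alpha']$} is a function $u=\chi\circ\dd_y$, where $\chi$ is smooth, $0\leq\chi'\leq1$, $|\chi''|\leq4/\alpha$, $\chi'=1$ on $[\alpha,\alpha']$ and $\chi'=0$ outside $[\alpha/2,\alpha'+\alpha]$. Then $u\in\cA$ is $1$-Lipschitz, and (R3) gives $\Delta u\leq\Lambda_\alpha:=C(1+1/\alpha)$. Hence
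\begin{equation}\label{E:mono}
\tau\mapsto P_\tau u(x)-\Lambda_\alpha\tau\quad\text{is non-increasing on }[0,\infty)\text{ for every }x.
\end{equation}

For $D=\dd(p,y)>0$ let $u_y^p$ be a truncation to $[D/2,2D]$ that vanishes at $p$. We obtain all of these by rescaling one function $\chi$. Put
\[
a_y^p(\tau)=\Lambda_{D/2}\,\tau-P_\tau u_y^p(p).
\]
By \eqref{E:mono}, this function is non-negative and non-decreasing. We set $u_p^p=0$ and $a_p^p=0$.

\begin{lem}\label{L:mean}
Let $p\in Q$, $\tau\leq1$ and $I=\int(1+\dd_p)\,d\mu$. Then
\[
\int\dd(p,y)\,a_y^p(\tau)\,d\mu(y)\leq F(p)-\min F+CI\tau
\qquad\text{and}\qquad P_\tau F(p)\leq F(p)+CI\tau.
\]
\end{lem}

\begin{proof}
The $1$-Lipschitz functions $u_y^p$ and $\dd_y-D$ agree on $B(p,D/2)$, so $D\,|u_y^p-(\dd_y-D)|\leq4\dd_p^2$. Since $\dd_y^2-D^2=2D(\dd_y-D)+(\dd_y-D)^2$, we get
\[
\Big|F-F(p)-2\int D\,u_y^p\,d\mu(y)\Big|\leq9\dd_p^2.
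\]
Apply $P_\tau$ at $p$ and use $D\Lambda_{D/2}\leq C(1+D)$. This gives
\[
\Big|P_\tau F(p)-F(p)+2\int D\,a_y^p(\tau)\,d\mu(y)\Big|\leq CI\tau.
\]
Both claims follow, because $P_\tau F\geq\min F$ and $a_y^p\geq0$.
\end{proof}

\section{Stability of geodesics}\label{S:stab}

In this section $t=r^2\in(0,1/12]$ is fixed, and a \emph{curve} is a $1$-Lipschitz map $[0,T]\to Q$.

\subsection{Moving the heat kernel along a curve}
The following quantity measures how far the smoothings of $u$ are from decreasing at unit rate along a curve.

\begin{definition}[Defect]
For a $1$-Lipschitz function $u\in\cA$ and a curve $\gamma$, let
\[
\cE_t(u,\gamma)=tT+\sup_{t\leq\tau\leq12t}\big(T+P_\tau u(\gamma(T))-P_\tau u(\gamma(0))\big)^+.
\]
\end{definition}

By \eqref{E:BE}, the derivative of $s+P_\tau u(\gamma(s))$ is at least $-Ct$. Therefore restricting $\gamma$ to a subinterval increases the defect at most by a factor $C$.

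Let $\nu_s=p_t(\gamma(s),\cdot)\vol$, and let $\|\cdot\|_s$ be the norm of $L^2(\nu_s)$.

\begin{lem}\label{L:velocity}
For a.e.\ $s$, the density of $\nu_s$ is differentiable in $s$ as a map into $L^1((1+\dd_{\gamma(0)})\vol)$, and there is a vector field $v_s$ with $\|v_s\|_s\leq e^t$ such that
\[
\frac{d}{ds}\int f\,d\nu_s=\int\langle v_s,\nabla f\rangle\,d\nu_s\qquad\text{for all Lipschitz }f.
\]
\end{lem}

\begin{proof}
By (R4), $s\mapsto p_t(\gamma(s),z)$ is Lipschitz, with a constant that has Gaussian decay in $z$. Fubini's theorem and dominated convergence give the first claim. At such an $s$, the derivative of $\int f\,d\nu_s=P_tf(\gamma(s))$ exists for all Lipschitz $f$ and is linear in $f$. By \eqref{E:BE} it is bounded by $e^t\|\nabla f\|_s$. The Riesz representation theorem provides $v_s$.
\end{proof}

For Lipschitz $f$ with $|\nabla f|\leq e^t$, put $\eps_f(s)=e^{2t}+\frac{d}{ds}P_tf(\gamma(s))$. Expanding the square gives
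\begin{equation}\label{E:square}
2\eps_f=\|v_s+\nabla f\|_s^2+\big(e^{2t}-\|v_s\|_s^2\big)+\big(e^{2t}-\|\nabla f\|_s^2\big),
\end{equation}
and all three terms are non-negative. For $1$-Lipschitz $u\in\cA$ we also put
\begin{equation}\label{E:R}
R_u=e^{4t}-|\nabla P_{2t}u|^2=\cD_tu+e^{4t}P_{2t}(1-|\nabla u|^2),
\end{equation}
a sum of two non-negative terms.

\begin{lem}\label{L:defect}
Let $u\in\cA$ be $1$-Lipschitz and let $0\leq\tau\leq t$. Then
\[
\int_0^T\eps_{P_\tau u}\,ds\leq C\cE_t(u,\gamma)\qquad\text{and}\qquad\int_0^TP_{10t}R_u(\gamma(s))\,ds\leq C\cE_t(u,\gamma).
\]
\end{lem}

\begin{proof}
The first integral equals $e^{2t}T+P_{t+\tau}u(\gamma(T))-P_{t+\tau}u(\gamma(0))$. For the second, let $g(s)=P_{12t}u(\gamma(s))$. By \eqref{E:BE} we have $|g'|\leq e^{12t}$ and
\[
P_{10t}R_u(\gamma(s))\leq e^{4t}-e^{-20t}g'(s)^2\leq Ct+1-g'(s)^2\leq Ct+2(1+g'(s)).
\]
It remains to integrate.
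\end{proof}

\subsection{Curves with small defect stay together}

\begin{prop}\label{P:stab}
There are $c_0\in(0,1)$ and $C_0\geq4$, depending only on $N$, with the following property. Let $u\in\cA$ be $1$-Lipschitz and let $\gamma,\gamma'$ be curves on $[0,T]$ with
\[
T\cE_t(u,\gamma)\leq c_0t\qquad\text{and}\qquad T\cE_t(u,\gamma')\leq c_0t.
\]
If $\dd(\gamma(s),\gamma'(s))\leq\sqrt t$ for one value of $s$, then $\dd(\gamma(s),\gamma'(s))\leq C_0\sqrt t$ for all $s\in[0,T]$.
\end{prop}

\begin{proof}
Let $\nu_s'$, $v_s'$, $\eps_f'$ be the objects attached to $\gamma'$, and let $\cE$ be the larger of the two defects. Put
\[
\delta(s)=\dd(\gamma(s),\gamma'(s)),\qquad J(s)=\iint\dd(x,x')\,d\nu_s(x)\,d\nu_s'(x').
\]
The function $J$ is Lipschitz, and (R4) gives $|J-\delta|\leq C_1r$. Set $C_0=2C_1+4$.

By \eqref{E:bochner}, \eqref{E:R} and Lemma~\ref{L:defect}, there is $\tau\in(0,t]$ such that $h=P_\tau u$ satisfies
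\begin{equation}\label{E:hess}
\int_0^TP_{12t-\tau}|\Hess h|^2(\gamma(s))\,ds\leq C\cE/t.
\end{equation}
Lemma~\ref{L:velocity} and the product rule give, for a.e.\ $s$,
\[
\frac{dJ}{ds}=\iint\big(\langle\nabla\dd_{x'},v_s\rangle(x)+\langle\nabla\dd_x,v_s'\rangle(x')\big)\,d\nu_s\,d\nu_s'.
\]
Replace $v_s$ and $v_s'$ by $-\nabla h$ and estimate the error by \eqref{E:square}. With $H$ as in (R6), we obtain
\begin{equation}\label{E:dJ}
\Big|\frac{dJ}{ds}\Big|\leq\sqrt{2\eps_h}+\sqrt{2\eps_h'}+\iint|H|\,d\nu_s\,d\nu_s'.
\end{equation}

Suppose that $\delta(s)\leq C_0r$, and let $B_j=B(\gamma(s),jr)$. By (R4) and (R1), the density of $\nu_s\otimes\nu_s'$ is at most $C\vol(B_1)^{-2}\sum_{j\geq1}e^{-j^2/6}\,\mathbf 1_{B_j\times B_j}$. On $B_{2j}$ we have $p_{12t-\tau}(\gamma(s),\cdot)\geq c\,e^{-4j^2/33}/\vol(B_1)$. Therefore (R6) and (R1) yield
\[
\iint|H|\,d\nu_s\,d\nu_s'\leq Cr\sum_{j\geq1}e^{-j^2/6+Cj+4j^2/33}\;P_{12t-\tau}|\Hess h|(\gamma(s)),
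\]
and the series converges.

Now apply the Cauchy--Schwarz inequality to \eqref{E:dJ}, using Lemma~\ref{L:defect} and \eqref{E:hess}. On any interval where $\delta\leq C_0r$, the variation of $J$ is at most $C\sqrt{T\cE}\leq C\sqrt{c_0}\,r$. This is at most $r$ if $c_0$ is small. If the interval contains a point where $\delta\leq r$, it follows that $\delta\leq(2C_1+2)r<C_0r$ on it. By continuity, the maximal such interval is $[0,T]$.
\end{proof}

\subsection{Linear growth of the excess}
The next result is needed only for Theorem~\ref{T:B}. Its model is a pair of Euclidean rays at angle $\omega$, for which the function $G$ below equals $s(1-\cos\omega)$.

\begin{prop}\label{P:linear}
Let $u,u'\in\cA$ be $1$-Lipschitz and let $\gamma,\gamma'$ be curves on $[0,T]$ with $\gamma(0)=\gamma'(0)$. Suppose that, for some $L>0$ and $0<\eta\leq c_0$,
\[
\cE_t(u,\gamma)\leq\eta L,\qquad\cE_t(u',\gamma')\leq\eta L,\qquad\cE_t(u',\gamma)\leq L,\qquad TL\leq\eta t.
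\]
Then $\dd(\gamma(s),\gamma'(s))\leq C_0\sqrt t$ on $[0,T]$, and $G(s)=s+P_tu'(\gamma(s))-P_tu'(\gamma(0))$ satisfies
\[
\Big|G(s)-\frac sT\,G(T)\Big|\leq C\eta^{1/(2N)}L\qquad\text{for }0\leq s\leq T.
\]
\end{prop}

\begin{proof}
The first claim is Proposition~\ref{P:stab} for $u'$. Below, $\nu_s$, $v_s$ and $\eps_f$ refer to $\gamma$. Put $w=u'-u$ and
\begin{gather*}
\omega(s)=\|\nabla w\|_s,\qquad O(s)=\inf_{b\in\RR}\int|w-b|\,d\nu_s,\\
\kappa(s)^2=t+P_{10t}R_u(\gamma(s))+P_{10t}R_{u'}(\gamma'(s)).
\end{gather*}
By \eqref{E:square} we have $\omega\leq\sqrt{2\eps_u}+\sqrt{2\eps_{u'}}$. So Lemma~\ref{L:defect} gives
\begin{equation}\label{E:ints}
\int_0^T(\eps_u+\kappa^2)\,ds\leq C\eta L,\qquad\int_0^T(\eps_{u'}+\omega^2)\,ds\leq CL.
\end{equation}
We show that $O$ is almost constant and almost proportional to $\omega$.

\smallskip\noindent\emph{Step 1: $O$ is almost constant.}
For $1$-Lipschitz $f$, the function $A_f=\frac12(e^{2t}+|v_s|^2)+\langle v_s,\nabla f\rangle$ is non-negative, and its $\nu_s$-integral is at most $\eps_f$. Since $|\langle v_s,\nabla w\rangle|=|A_{u'}-A_u|\leq A_{u'}+A_u$, the derivative of $\int|w-b|\,d\nu_s$ is at most $\eps_u+\eps_{u'}$ in absolute value, for each $b$. Hence
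\begin{equation}\label{E:transport}
|O(s)-O(0)|\leq CL.
\end{equation}

\noindent\emph{Step 2: the gradient of $P_\tau w$ has almost constant length.}
Fix $s$, and put $x=\gamma(s)$ and $g_\tau=|\nabla P_\tau w|$ for $0\leq\tau<t$. The parallelogram law and $\cD_t(u+u')\geq0$ give $\cD_tw\leq2R_u+2R_{u'}$ a.e. On $B(x,r)$, both $p_{10t}(x,\cdot)$ and $p_{10t}(\gamma'(s),\cdot)$ are at least $c/\vol B(x,r)$. So we can choose $z\in B(x,r)$ with $\cD_tw(z)\leq C\kappa^2$ and $|\nabla P_{2t}w|(z)\leq\lip P_{2t}w(z)$.

Let $\bar\omega=e^{-2t}|\nabla P_{2t}w|(z)$. From \eqref{E:BE}, $|\nabla w|\leq2$ and $t\leq\kappa^2$ we get
\[
P_{2t-\tau}g_\tau(z)\geq\bar\omega,\qquad P_{2t-\tau}g_\tau^2(z)\leq e^{4t}P_{2t}|\nabla w|^2(z)\leq\bar\omega^2+C\kappa^2.
\]
Thus $P_{2t-\tau}(g_\tau-\bar\omega)^2(z)\leq C\kappa^2$, and \eqref{E:harnack} gives
\[
P_{t-\tau}(g_\tau-\bar\omega)^2(x)\leq C\kappa^2\Big(\frac t{t-\tau}\Big)^{N/2}.
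\]
The case $\tau=0$ shows $|\omega-\bar\omega|\leq C\kappa$. So the same bound holds for $X_\tau^2:=P_{t-\tau}(g_\tau-\omega)^2(x)$. Moreover $P_{t-\tau}g_\tau^2(x)\leq e^{2t}\omega^2$ by \eqref{E:BE}, so that $X_\tau\leq C\omega$. Combining the two bounds,
\begin{equation}\label{E:X}
X_\tau\leq C\omega^{1-1/N}\kappa^{1/N}\Big(\frac t{t-\tau}\Big)^{1/4}.
\end{equation}

\noindent\emph{Step 3: comparison with a Gaussian.}
We claim that
\begin{equation}\label{E:gauss}
\big|O(s)-2\pi^{-1/2}r\,\omega(s)\big|\leq Cr\,\omega^{1-1/N}\kappa^{1/N}.
\end{equation}
If $\omega(s)=0$, then $w$ is constant and this is clear. Otherwise let $\Psi(a,v)=\EE|a+\sqrt{2v}\,Z|$ with $Z$ standard normal. Then $0\leq\partial_v\Psi=\partial_a^2\Psi\leq(\pi v)^{-1/2}$ and $\min_a\Psi(a,v)=2\sqrt{v/\pi}$. For $b\in\RR$, the function
\[
I(\tau)=P_{t-\tau}\big[\Psi(P_\tau w-b,\omega^2\tau)\big](x)
\]
is continuous on $[0,t]$. On $(0,t)$ the chain rule gives $I'(\tau)=P_{t-\tau}[\partial_a^2\Psi\cdot(\omega^2-g_\tau^2)](x)$. By Cauchy--Schwarz, $|I'(\tau)|\leq C\tau^{-1/2}X_\tau$. So \eqref{E:X} bounds $|I(t)-I(0)|$ by the right side of \eqref{E:gauss}. Since $I(0)=\int|w-b|\,d\nu_s$ and $I(t)=\Psi(P_tw(x)-b,\omega^2t)$, taking the infimum over $b$ proves \eqref{E:gauss}.

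\smallskip\noindent\emph{Step 4: conclusion.}
Let $\omega_*=\sqrt\pi\,O(0)/(2r)$. By \eqref{E:transport} and \eqref{E:gauss},
$|\omega-\omega_*|\leq C\omega^{1-1/N}\kappa^{1/N}+CL/r$.
H\"older's inequality, \eqref{E:ints} and $TL\leq\eta t$ give $\int_0^T(\omega-\omega_*)^2\,ds\leq C\eta^{1/N}L$. Hence
\[
\int_0^T|\omega^2-\omega_*^2|\,ds\leq C\eta^{1/(2N)}L.
\]
Now consider \eqref{E:square} for $f=u'$. The norm $\|v_s+\nabla u'\|_s$ differs from $\omega$ by at most $\sqrt{2\eps_u}$. The second term is at most $2\eps_u$. By \eqref{E:harnack} and \eqref{E:R}, the third is at most $Ct+CP_{12t}(1-|\nabla u'|^2)(\gamma'(s))\leq C\kappa^2$. Since $dG/ds=\eps_{u'}-(e^{2t}-1)$, we find
\[
|2\,dG/ds-\omega^2|\leq C(\eps_u+\omega\sqrt{\eps_u}+\kappa^2).
\]
By \eqref{E:ints}, the right side has integral at most $C\sqrt\eta\,L$. Therefore $|G(s)-\omega_*^2s/2|\leq C\eta^{1/(2N)}L$ on $[0,T]$, which implies the assertion.
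\end{proof}

\section{A variance inequality}\label{S:var}

\subsection{Extendability on closed manifolds}
We first relate the hypothesis of Theorem~\ref{T:A} to those of \cite{EGHT}.

\begin{prop}\label{P:closed}
On a closed Riemannian manifold, $\mu$ is $\lambda$-extendable at $q$ for some $\lambda<1$ if and only if \textup{(A1)}, \textup{(C)} and \textup{(A6)} hold with mean $q$.
\end{prop}

\begin{proof}
If a compact set $S$ misses the cut locus of $q$, then $\dd^2$ is smooth near $\{q\}\times S$, by the stability of the cut locus \cite[Section 3]{EGHT}. A $\lambda$-extendable distribution is supported on such a set, so (C) holds and $F$ is smooth near $q$. Theorem~\ref{T:A}, proved below, gives (A1) and (A6).

Conversely, assume the three conditions. Let $F_\lambda$ be the Fr\'echet function of the image of $\mu$ under $y\mapsto\exp_q(\lambda^{-1}\exp_q^{-1}y)$. For $\lambda$ near $1$ the prolonged geodesics are minimizing and end in a fixed set $S$ as above. So $\nabla F_\lambda(q)=\lambda^{-1}\nabla F(q)=0$. As $\lambda\to1$, we have $F_\lambda\to F$ uniformly, and in $C^2$ near $q$. By (A1) and (A6), $q$ minimizes $F_\lambda$ for $\lambda$ near $1$.
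\end{proof}

\subsection{Proof of Theorem~\ref{T:A}: the inequality}
We may assume $\sigma>0$. If $K\sigma^2\geq-R_0^2$ with $R_0\geq1$, rescale so that $\sigma=R_0$. Then we may take $K=-1$. In this subsection constants depend on $N$, $\lambda$ and $R_0$.

Let $\gamma$ be the random geodesic. Write $y=\gamma(1)$, $z=\gamma(\lambda)$ and $D=\dd(q,y)$, and let $\tilde F$ be the Fr\'echet function of the law of $y$. Thus $\EE D^2=R^2$ with $R=R_0/\lambda$. Fix $x\in Q$, and put
\[
l=\dd(x,z),\qquad E=\lambda^{-1}l^2+(1-\lambda)D^2-\dd(x,y)^2,\qquad E'=l+(1-\lambda)D-\dd(x,y).
\]
Then $E'\geq0$ by the triangle inequality, and direct computation gives
\begin{gather}
E=\frac{1-\lambda}\lambda\,(l-\lambda D)^2+E'\,\big(l+(1-\lambda)D+\dd(x,y)\big),\label{E:gap}\\
\lambda^{-1}\big(F(x)-F(q)\big)=\big(\tilde F(x)-\tilde F(q)\big)+\EE E.\label{E:split}
\end{gather}
Both terms on the right of \eqref{E:split} are non-negative. Let $\rho>0$ be any number such that their sum is at most $\rho^2$. We must show $\dd(x,q)\leq C\rho$. Since $\dd(x,q)\leq\sqrt{F(x)}+\sqrt{F(q)}\leq\rho+2R_0$, we may assume that $\rho$ is smaller than any given constant.

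\smallskip\noindent\emph{Choice of a geodesic.}
Let $C_1=2/\sqrt{1-\lambda}$ and $t_j=(C_0^jC_1\rho)^2$, and put
\[
b_j=1+\frac1{t_j}\sum_{p\in\{q,x\}}\dd(p,y)\,a_y^p(12t_j).
\]
We have $\tilde F(p)-\min\tilde F\leq\rho^2\leq t_j$ for $p\in\{q,x\}$. So Lemma~\ref{L:mean}, applied to the law of $y$, gives $\EE b_j\leq C_2$ whenever $12t_j\leq1$. Let $J$ be an integer, fixed below in terms of constants that do not depend on $J$. We may assume $12t_J\leq1$. By Markov's inequality there is a realization of $\gamma$ with
\[
D\leq2R,\qquad E\leq4\rho^2,\qquad\sum_{0\leq j<J}b_j\leq4C_2J.
\]
For it, \eqref{E:gap} gives $|l-\lambda D|\leq C_1\rho$ and $DE'\leq C_1^2\rho^2$. In particular $\dd(x,q)\leq2D+C_1\rho$. We may therefore assume that $D/\rho$ is so large that $|\dd(x,y)-D|\leq D/4$ and $E'\leq(1-\lambda)D/2$.

\smallskip\noindent\emph{The defects.}
Let $T=\min(l,\lambda D)$. For $p\in\{q,x\}$ let $\beta_p\colon[0,T]\to Q$ be the initial part of a unit speed geodesic from $p$ to $z$. Then
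\[
\dd(\beta_q(T),\beta_x(T))\leq|l-\lambda D|\leq\sqrt{t_0}.
\]
Let $u$ be a truncation of $\dd_y$ to $[\alpha,2D]$, where $\alpha=(1-\lambda)D/4$. Note that $\Lambda_\alpha\leq C/D$. Along both curves $\dd_y$ takes values in $[\alpha,2D]$, so $T+u(\beta_p(T))-u(p)\leq E'$.

The functions $u-u(p)$ and $u_y^p$ agree on $B(p,\alpha)$, and hence differ by at most $2\dd_p^2/\alpha$ everywhere. Thus $u(p)-P_\tau u(p)\leq a_y^p(\tau)+C\tau/D$ for $\tau\leq1$. Using also $P_\tau u\leq u+\Lambda_\alpha\tau$ at $\beta_p(T)$, we obtain
\[
\cE_{t_j}(u,\beta_p)\leq t_jT+E'+Ct_j/D+a_y^p(12t_j)\leq Cb_jt_j/D\qquad(0\leq j<J).
\]

\noindent\emph{Iteration.}
Consequently there is a constant $c_1>0$ such that Proposition~\ref{P:stab} applies, with $t=t_j$, on every subinterval of length at most $c_1D/b_j$. If the curves are $\sqrt{t_j}$-close at the right end of such an interval, they are $\sqrt{t_{j+1}}$-close on all of it. Take $J=\lceil4C_2/c_1\rceil$. By Cauchy--Schwarz,
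\[
\sum_{j<J}\frac{c_1D}{b_j}\geq\frac{c_1DJ^2}{\sum_{j<J}b_j}\geq D\geq T.
\]
Starting from $s=T$, we therefore reach $s=0$ in at most $J$ steps. Hence $\dd(q,x)\leq\sqrt{t_J}=C_0^JC_1\rho$. \qed

\subsection{Proof of Theorem~\ref{T:A}: the finite sample bound}
Let $K\geq0$, and let $c=c(N,\lambda)$ be the constant just obtained. The rest is a standard chaining argument. Put $g_x(y)=\dd(x,y)^2-\dd(q,y)^2-\dd(x,q)^2$. Since $F_n(q_n)\leq F_n(q)$, we have $c\,\dd(q_n,q)^2\leq(\mu-\mu_n)(g_{q_n})$. Symmetrization with independent random signs $\epsilon_i$ gives
\begin{align}
\frac c2\,\EE\,\dd(q_n,q)^2&\leq\EE\sup_x\Big[(\mu-\mu_n)(g_x)-\frac c2\,\dd(x,q)^2\Big]\notag\\
&\leq2\,\EE\sup_x\Big[\frac1n\sum_i\epsilon_ig_x(Y_i)-\frac c4\,\dd(x,q)^2\Big].\label{E:symm}
\end{align}

Condition on the sample and let $\sigma_n^2=F_n(q)$. If $\sigma_n=0$ the last supremum vanishes, so assume $\sigma_n>0$. For $x,x'\in B(q,r)$,
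\[
\|g_x\|_{L^2(\mu_n)}\leq2r\sigma_n,\qquad\|g_x-g_{x'}\|_{L^2(\mu_n)}\leq(2\sigma_n+4r)\,\dd(x,x').
\]
By (R1), $B(q,r)$ is covered by $C(r/\delta)^N$ balls of radius $\delta\leq r$. Let $S(r)$ be the supremum of $|n^{-1}\sum_i\epsilon_ig_x(Y_i)|$ over $B(q,r)$. Dudley's entropy bound \cite[Section 2.2]{VW} gives
\[
\|S(r)\|_{L^4}\leq Cn^{-1/2}r\sigma_n(1+r/\sigma_n)^{1/4}.
\]
With $r_j=2^j\sigma_n/\sqrt n$, this yields $\|S(r_j)\|_{L^4}\leq C2^{5j/4}\sigma_n^2/n$. The last supremum in \eqref{E:symm} is at most $S(r_0)+\sum_{j\geq0}(S(r_{j+1})-cr_j^2/4)^+$. Since $(S-b)^+\leq S^4/b^3$, its conditional expectation is at most $C\sigma_n^2/n$. Finally, $\EE\sigma_n^2=\sigma^2$. \qed

\section{The logarithm at a Fr\'echet mean}\label{S:log}

In this section we prove Theorem~\ref{T:B}. Write $u_y=u_y^q$, $a_y=a_y^q$ and $D_y=\dd(q,y)$. If $\gamma$ is a unit speed geodesic from $q$ to $y$, then $u_y(\gamma(s))=-s$ for $s\leq D_y/2$. So \eqref{E:mono} gives
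\begin{equation}\label{E:owndefect}
\cE_t(u_y,\gamma|_{[0,T]})\leq t+a_y(12t)\qquad\text{for }T\leq\min(1,D_y/2).
\end{equation}
For $r\in(0,1]$ put
\[
t_j=2^{-3j/2}(r/C_0)^2,\qquad M_y(r)=\sum_{j\geq0}2^{-j/4}\Big(1+\frac{a_y(12t_j)}{t_j}\Big).
\]
By Lemma~\ref{L:mean},
\begin{equation}\label{E:M}
\int D_y\,M_y(r)\,d\mu(y)\leq C\big(1+\sqrt{F(q)}\big)\qquad\text{for all }r\in(0,1].
\end{equation}
Let $\Omega$ be the set of $y\neq q$ with $M_y(1)<\infty$ and $\liminf_iM_y(1/i)<\infty$. By Fatou's lemma, $\mu(\Omega\cup\{q\})=1$. For $y\in\Omega$, the monotonicity of $a_y$ gives $a_y(t)=O(t^{5/6})$.

\subsection{Proof of Theorem~\ref{T:B}(1)}
\emph{Uniqueness of geodesics.} Let $y\in\Omega$. There is $M$ such that $t+a_y(12t)\leq Mt$ along a sequence $t\to0$. By \eqref{E:owndefect} and Proposition~\ref{P:stab}, any two unit speed geodesics from $q$ to $y$ agree up to time $\min(D_y/2,c_0/M)$. Since geodesics do not branch, they coincide.

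\smallskip\noindent\emph{An inner product at $q$.}
Let $\mathcal V$ be the linear span of $\{u_y:y\in\Omega\}$, and put $[f]_t=(P_t|\nabla f|^2(q))^{1/2}$. Let $y\in\Omega$ and let $t$ be small. Apply \eqref{E:square} and Lemma~\ref{L:defect}, with $2t$ in place of $t$, to $u_y$ and $P_tu_y$. Together with \eqref{E:owndefect} this gives
\[
\int_0^{\sqrt t}P_{2t}|\nabla(u_y-P_tu_y)|^2(\gamma_y(s))\,ds=O(t^{5/6}).
\]
By \eqref{E:harnack} we get $[u_y-P_tu_y]_t=O(t^{1/6})$. Also $[P_tf]_t\leq e^t[f]_{2t}$ by \eqref{E:BE}. Hence
\[
[f]_t\leq[f]_{2t}+O(t^{1/6})\qquad\text{for each }f\in\mathcal V.
\]
The errors are summable over dyadic $t$, so $[f]=\lim_j[f]_{2^{-j}}$ exists. This seminorm comes from a positive semidefinite bilinear form $[\cdot,\cdot]$ on $\mathcal V$, and $[u_y]=1$.

\smallskip\noindent\emph{Blow-ups.}
Let $r_i\to0$ and fix finitely many $y\in\Omega$. Along a subsequence, the spaces $(Q,\dd/r_i,q)$ with normalized measures converge to a tangent cone $(\bar Q,\bar q)$, and $u_y/r_i\to\bar u_y$ locally uniformly. The heat kernels converge \cite{AHT}, with uniform Gaussian tails by (R4).

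From \eqref{E:mono} and $a_y(t)=O(t^{5/6})$ we get $P_\tau\bar u_y\leq\bar u_y$ and $P_\tau\bar u_y(\bar q)=0$ for all $\tau$. Thus $P_1(\bar u_y-P_\tau\bar u_y)(\bar q)=0$. It follows that $\bar u_y=P_\tau\bar u_y$, so $\bar u_y$ is harmonic. It is $1$-Lipschitz and decreases at unit rate along a limit of $\gamma_y$. Then \eqref{E:BE} at $\bar q$ forces $|\nabla\bar u_y|=1$ a.e.

Since $|\nabla u_y|=1$ near $q$, the energies on balls converge. So $u_y/r_i\to\bar u_y$ strongly in $H^{1,2}$ on balls, and inner products of gradients converge locally in $L^1$ \cite{AH}. By (R2), their limits are constants. Choosing dyadic times comparable to $r_i^2$ in the definition of $[\cdot]$, we conclude:
\begin{equation}\label{E:blowup}
\text{every blow-up $\bar f$ of an $f\in\mathcal V$ is harmonic, with $|\nabla\bar f|=[f]$ a.e.}
\end{equation}
In particular, if $[f]=0$, then all blow-ups of $f$ vanish, which means $f=o(\dd_q)$.

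\smallskip\noindent\emph{The maps $\varphi$ and $\log$.}
By \eqref{E:blowup} and (R2), a maximal orthonormal family $\varphi_1,\dots,\varphi_k$ in $\mathcal V$ has $k\leq m$ elements. Its blow-ups are the coordinates of a splitting $\bar Q=\RR^k\times Z$. Regard $\RR^k$ as a subspace of $\RR^m$, and set
\[
\varphi=(\varphi_1,\dots,\varphi_k),\qquad\ee(y)=-\big([u_y,\varphi_i]\big)_{i\leq k},\qquad\log y=D_y\,\ee(y)\qquad(y\in\Omega).
\]
Off $\Omega$, let $\log y$ be $D_y$ times a fixed unit vector.

For $y\in\Omega$ we have $|\ee(y)|=1$, and $u_y+\langle\ee(y),\varphi\rangle$ has seminorm zero. So
\begin{equation}\label{E:diff}
u_y=-\langle\ee(y),\varphi\rangle+o(\dd_q).
\end{equation}
This gives the expansion of $\dd(x,y)^2$. It also gives $\langle\ee(y),\varphi(\gamma_y(s))\rangle=s+o(s)$. The splitting implies $|\varphi|\leq(1+o(1))\dd_q$, and so $\varphi(\gamma_y(s))=s\,\ee(y)+o(s)$.

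The splitting also shows that for each $\xi\in\RR^k$ there are points $x_r$ with
\begin{equation}\label{E:points}
\dd(q,x_r)=r|\xi|+o(r),\qquad\varphi(x_r)=r\xi+o(r)\qquad(r\to0).
\end{equation}
Hence $\langle\ee(y),\xi\rangle=-\lim u_y(x_r)/r$ is a Borel function of $y$. By dominated convergence,
\[
0\leq\lim_{r\to0}\frac{F(x_r)-F(q)}r=-2\Big\langle\xi,\int\log\,d\mu\Big\rangle.
\]
As $\xi$ is arbitrary, $\int\log\,d\mu=0$. \qed

\subsection{Proof of Theorem~\ref{T:B}(2)}
By \eqref{E:M} there is $M\geq1$, depending only on the admissible data, such that
\[
Z_r=\{y: D_y\geq\rho,\text{ and }y\notin\Omega\text{ or }M_y(r)>M\}
\]
has measure at most $\eps$ for every $r$. For a number $s_0\leq\rho/4$, put
\[
s_j=2^{-j}s_0,\qquad L_j=t_js_j^{-1/2}=2^{-j}L_0,\qquad\eta_j=4Ms_0^{1/2}2^{-j/4},\qquad\zeta_j=C_3\eta_j^{1/(2N)},
\]
where $C_3=C_3(N)$ is determined by \eqref{E:almostlinear} below. Choose $s_0$, independently of $r$, so small that
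\[
\eta_0\leq c_0,\qquad\prod_{j\geq0}(1+2\zeta_j)\leq2,\qquad 2C_0^2s_0^{3/2}\leq1.
\]

Let $y,y'\notin Z_r\cup B(q,\rho)$ satisfy $|\ee(y)-\ee(y')|\leq r$. For $t\geq0$ define
\[
E_t(s)=s+P_tu_{y'}(\gamma_y(s))-\Lambda_{D_{y'}/2}\,t.
\]
This is non-increasing in $t$ by \eqref{E:mono}, and $E_t(0)=-a_{y'}(t)\leq0$. By \eqref{E:diff} and part (1),
\begin{equation}\label{E:slope}
\lim_{s\to0}\frac{E_0(s)}s=1-\langle\ee(y),\ee(y')\rangle\leq\frac{r^2}2.
\end{equation}

Suppose that $0<T\leq2s_j$ and $E_{t_j}(T)\leq L_j$. By \eqref{E:owndefect}, the defects of $(u_y,\gamma_y)$ and $(u_{y'},\gamma_{y'})$ on $[0,T]$ at time $t_j$ are at most $M2^{j/4}t_j\leq\eta_jL_j$. Moreover,
\[
\cE_{t_j}(u_{y'},\gamma_y|_{[0,T]})\leq t_j+a_{y'}(12t_j)+E_{t_j}(T)^+\leq2L_j,\qquad 2TL_j\leq4s_j^{1/2}t_j\leq\eta_jt_j.
\]
So Proposition~\ref{P:linear} applies with $t=t_j$, $L=2L_j$ and $\eta=\eta_j$. Its function $G$ is $E_{t_j}+a_{y'}(t_j)$, and $a_{y'}(t_j)\leq\eta_jL_j$. In the case $E_{t_j}(T)=L_j$ we therefore obtain
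\begin{equation}\label{E:almostlinear}
E_{t_j}(s)\geq(s/T-\zeta_j)L_j\qquad(0\leq s\leq T).
\end{equation}

If $E_{t_0}(s_0)\leq L_0$, the first claim of Proposition~\ref{P:linear} gives $\dd(\gamma_y(s),\gamma_{y'}(s))\leq C_0\sqrt{t_0}=r$ on $[0,s_0]$, as desired.

Otherwise there is $T_0\in(0,s_0)$ with $E_{t_0}(T_0)=L_0$. We construct times
\[
0<T_j\leq s_j\prod_{i<j}(1+2\zeta_i)\leq2s_j\qquad\text{with}\qquad E_{t_j}(T_j)=L_j.
\]
Given $T_j$, let $s=(\frac12+\zeta_j)T_j$. Then \eqref{E:almostlinear} gives $E_{t_{j+1}}(s)\geq E_{t_j}(s)\geq L_{j+1}$. The intermediate value theorem provides $T_{j+1}\in(0,s]$. Now $T_j\to0$, while
\[
\frac{E_0(T_j)}{T_j}\geq\frac{L_j}{2s_j}=\frac{r^2}{2C_0^2s_0^{3/2}}\geq r^2.
\]
This contradicts \eqref{E:slope}. \qed

\subsection{Proof of Theorem~\ref{T:B}(3)}
Suppose that the first assertion fails. By inner regularity there are a compact Lebesgue null set $S\subset\RR^m$, a number $\rho\in(0,1)$ and a Borel set $A\subset\Omega\cap\{\rho\leq D_y\leq1/\rho\}$ such that
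\[
\vol(A)>0,\qquad\mu\geq\rho\vol\text{ on }A,\qquad\log(A)\subset S.
\]
Apply part (2) with $\eps=\rho\vol(A)/4$, so that $\vol(A\cap Z_r)\leq\vol(A)/4$. Let $\Phi=\Phi_{\rho s_0}$ be the contraction towards $q$ from (R1). By (R1) and (R2), for $j$ large, $\Phi$ maps all of $A$, except a subset of volume at most $\vol(A)/4$, into
\[
Q_j=\{x:\vol B(x,r)\leq jr^m\text{ for all }r\leq1\}.
\]
Hence $A_r=(A\setminus Z_r)\cap\Phi^{-1}(Q_j)$ has volume at least $\vol(A)/2$ for every $r$.

Since $S$ is compact and null, it is covered by $o(r^{-m})$ sets of diameter $\rho r/2$. Suppose that $y,y'\in A_r$ have logarithms in the same set. Then $|\ee(y)-\ee(y')|\leq r$ and $|D_y-D_{y'}|\leq r$, so part (2) gives $\dd(\Phi(y),\Phi(y'))\leq2r$. Thus $\Phi(A_r)$ is covered by $o(r^{-m})$ balls of radius $3r$ with centers in $Q_j$. By (R1), $\vol(A_r)\to0$ as $r\to0$, a contradiction.

If the absolutely continuous part of $\mu$ is non-zero, it follows that $k=m$, because $\log$ takes values in $\RR^k$ almost surely. By (R2), every blow-up of $\varphi$ is then an isometry from the tangent cone onto $\RR^m$. This gives the remaining assertions. \qed

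\section{A Central Limit Theorem}\label{S:clt}

\subsection{A dual form of the Hessian condition}
The map $\varphi$ need not be injective near $q$, so $F$ need not be a function of $\varphi$. We work instead with a Legendre transform of $F$, which is a function on $\RR^m$. In the smooth case, the matrix $A$ below is the inverse of the Hessian in (A6). In this section constants may depend on $\mu$.

\begin{prop}\label{P:clt}
Let $\mu$ be not singular with respect to $\vol$, with unique Fr\'echet mean $q$. Let $\psi\colon Q\to\RR^m$ satisfy $\psi=\varphi+o(\dd_q)$ and $|\psi|\leq C(\dd_q+\dd_q^2)$. Suppose that, for a symmetric matrix $A$,
\begin{equation}\label{E:W}
W(\xi):=\sup_{x\in Q}\big(\langle\xi,\psi(x)\rangle-F(x)+F(q)\big)=\tfrac12\langle A\xi,\xi\rangle+o(|\xi|^2)\qquad(\xi\to0).
\end{equation}
Then $\Gamma=4A\operatorname{Cov}(\log Y_1)A$ is positive definite, and the two limits in Theorem~\ref{T:C} hold.
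\end{prop}

\begin{proof}
\emph{Quadratic growth.} By \eqref{E:W}, $F(x)-F(q)\geq\langle\xi,\psi(x)\rangle-C|\xi|^2$ for small $\xi$. Take $\xi=\psi(x)/(2C)$ and use Theorem~\ref{T:B}(3). This gives $F-F(q)\geq c\,\dd_q^2$ near $q$. The bound extends to $Q$ with a smaller $c$, because $Q$ is proper, $q$ is the only mean, and $\sqrt F\geq\dd_q-\sqrt{F(q)}$. In particular, for small $\xi$ the supremum in \eqref{E:W} may be restricted to $\dd_q\leq C|\xi|$.

\smallskip\noindent\emph{Non-degeneracy.} Let $b\in\RR^m$ be a unit vector and let $r$ be small. By \eqref{E:points} and Theorem~\ref{T:B}(3), there is a ball of radius $r/2$ in $B(q,3r)$ on which $\langle b,\psi\rangle\geq r$. It has mass at least $c$ for $p_{r^2}(q,\cdot)\vol$. Since $F\geq F(q)$, the second inequality of Lemma~\ref{L:mean} shows that $F-F(q)\leq Cr^2$ at some point of this ball. So $W(sb)\geq sr-Cr^2$, and the choice $r=s/(2C)$ gives $\langle Ab,b\rangle>0$. The covariance of $\log Y_1$ is positive definite by Theorem~\ref{T:B}(3). Hence so is $\Gamma$.

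\smallskip\noindent\emph{Linearization.} Put $g_x(y)=\dd(x,y)^2-\dd(q,y)^2+2\langle\varphi(x),\log y\rangle$ and $\xi_n=\frac2n\sum_i\log Y_i$. Then
\[
F_n(x)-F_n(q)=F(x)-F(q)-\langle\xi_n,\varphi(x)\rangle+(\mu_n-\mu)(g_x).
\]
On $B(q,1)$, the function $x\mapsto g_x(y)$ is Lipschitz with constant $C(1+D_y)$. By (R1), the class $\{g_x:x\in B(q,r)\}$ is covered by $C\delta^{-N}$ brackets of size $\delta r$ in $L^2(\mu)$, for $\delta,r\leq1$. Its envelope has norm $o(r)$, by Theorem~\ref{T:B}(1) and dominated convergence. The bracketing inequality \cite[Theorem 2.14.2]{VW} gives, uniformly in $n$,
\[
\sqrt n\;\EE\sup_{x\in B(q,r)}|(\mu_n-\mu)(g_x)|=o(r).
\]
Together with consistency and quadratic growth, this implies $\dd(q_n,q)=O_\Prb(n^{-1/2})$ \cite[Theorem 3.2.5]{VW}.

For each fixed $R$, we now have $F_n-F_n(q)=F-F(q)-\langle\xi_n,\psi\rangle+o_\Prb(1/n)$ uniformly on $B(q,R/\sqrt n)$. Since $q_n$ minimizes $F_n$, and $W(\xi_n)$ is a supremum over $\dd_q\leq C|\xi_n|$, it follows that
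\[
\langle\xi_n,\psi(q_n)\rangle-F(q_n)+F(q)\geq W(\xi_n)-o_\Prb(1/n).
\]
For fixed $b\in\RR^m$, test the definition of $W(\xi_n+b/\sqrt n)$ with $x=q_n$. By \eqref{E:W},
\[
\langle b,\sqrt n\,\psi(q_n)\rangle\leq n\big(W(\xi_n+b/\sqrt n)-W(\xi_n)\big)+o_\Prb(1)=\langle b,A\sqrt n\,\xi_n\rangle+\tfrac12\langle Ab,b\rangle+o_\Prb(1).
\]
Take for $b$ arbitrarily small positive and negative multiples of the basis vectors. This gives $\sqrt n\,\psi(q_n)=A\sqrt n\,\xi_n+o_\Prb(1)$. The Euclidean CLT and Theorem~\ref{T:B}(3) finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{T:C}}
We obtain \eqref{E:W} from Alexandrov's theorem, a device familiar from generic non-degeneracy results in optimization (compare \cite{DL}). The function
\[
V(\theta)=\min_{x\in Q}\int\dd(x,y)^2\Big(1+\sum_j\theta_jf_j(y)\Big)\,d\mu_0(y)
\]
is continuous and concave. By the theorems of Alexandrov and Fubini, almost every $\theta$ lies in $(-1,1)^{\mathbb N}$ and has the following property: for every $j$, $V$ has a second order Taylor expansion at $\theta$ in its first $j$ variables. Fix such a $\theta$ and let $\mu=\mu_\theta$.

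\smallskip\noindent\emph{Uniqueness.} If $q$ is a mean of $\mu$, the integral with $x=q$ is an affine function of the parameter that touches $V$ from above at $\theta$. So $\partial_jV(\theta)=\int\dd_q^2f_j\,d\mu_0$. For two means $q,q'$, the function $\dd_q^2-\dd_{q'}^2\in L^2(\mu_0)$ is therefore orthogonal to all $f_j$, and it vanishes $\mu_0$-a.e. Hence $\dd_q=\dd_{q'}$ on a compact set $S\not\ni q$ of positive volume.

Let $\Phi_\lambda$ be the contraction towards $q$, and let $S_\delta$ be the $\delta$-neighborhood of $S$. For $\lambda<1$ close to $1$ we have $\Phi_\lambda(S)\subset S_\delta$. By (R1), the set of $y\in S$ with $\Phi_\lambda(y)\notin S$ then has volume at most $C\vol(S_\delta\setminus S)$, which is less than $\vol(S)$ for small $\delta$. So $y$ and $\Phi_\lambda(y)$ both lie in $S$ for some $y$. The segment from $y$ to $\Phi_\lambda(y)$ extends to a geodesic ending at $q$, and to one of the same length ending at $q'$. Since geodesics do not branch, $q=q'$.

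\smallskip\noindent\emph{The expansion \eqref{E:W}.} Let $\varphi$ and $\log$ be the maps of Theorem~\ref{T:B} for $\mu$, and let $z=\int(1+\sum_j\theta_jf_j)\,d\mu_0$. The linear map $f\mapsto\int f\log\,d\mu_0$ sends the span of the $f_j$ onto $\RR^m$. Otherwise, by density, $\log$ would take values in a hyperplane almost surely, contrary to Theorem~\ref{T:B}(3). Choose $h_1,\dots,h_m$ in this span so that the vectors $\frac2z\int h_i\log\,d\mu_0$ form the standard basis, and put
\[
\psi_i(x)=-\frac1z\int\big(\dd(x,y)^2-\dd(q,y)^2\big)h_i(y)\,d\mu_0(y).
\]
Then $|\psi|\leq C(\dd_q+\dd_q^2)$. By Theorem~\ref{T:B}(1) and dominated convergence, $\psi=\varphi+o(\dd_q)$.

For small $\xi$, let $\theta(\xi)$ be the parameter obtained by adding $\sum_i\xi_ih_i$ to the weight. It is affine in $\xi$ and differs from $\theta$ in a fixed finite set of coordinates. We have
\[
z\,W(\xi)=V(\theta)+\sum_i\xi_i\int\dd_q^2\,h_i\,d\mu_0-V(\theta(\xi)).
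\]
So $W$ has a second order Taylor expansion at $0$. Its linear term vanishes, because $W\geq0=W(0)$. Thus \eqref{E:W} holds, and Proposition~\ref{P:clt} completes the proof. \qed

\begin{example}[A CLT without charts]
Hupp, Naber and Wang \cite{HNW} construct four-dimensional limits of six-manifolds with a uniform lower Ricci bound in which no open set is a topological manifold. On such a space (A2) fails for every distribution, so the Omnibus CLT never applies. With a limit measure it is an $\RCD(K,6)$ space, and Theorem~\ref{T:C} gives non-degenerate Gaussian limits in $\RR^4$.
\end{example}

\begin{rem}
The restrictions in Theorems~\ref{T:A} and \ref{T:C} cannot simply be dropped. Any distribution with positive masses at two antipodal points of the round $2$-sphere, and no other mass, has a circle of Fr\'echet means. So Theorem~\ref{T:A} fails for $\lambda=1$, and Theorem~\ref{T:C} can fail for singular $\mu_0$. The smeary distributions on the circle found by Hotz and Huckemann \cite{HH} show that the exceptional set of parameters in Theorem~\ref{T:C} can be non-empty.
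\end{rem}

\end{document}
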